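# Optimal PAC-Bayes Certificates for Tuple-Wise Learning with Any Tuple Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tuple-wise learning the loss depends on $m$ examples at a time. Known PAC-Bayes-kl bounds for this setting count $n$ examples as at most $n/m$ independent tuples. We show that this is not the correct price of the tuple size, and we find the correct one. After each risk $r$ is replaced by $1-(1-r)^{1/m}$, the pointwise PAC-Bayes-kl inequality holds with sample size $n-O(m\ln(en/m))$, provided the certificate is below a threshold $p_m>0.39$. For every $m\ge2$, no certificate based on the empirical risk and the KL divergence is asymptotically smaller, and the threshold cannot be raised. An extension of the bound stays within $0.012$ of the asymptotic optimum up to risk $1/2$. The confidence term depends on neither $n$ nor $m$.

**Keywords:** Tuple-wise Learning · PAC-Bayes · U-statistics

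## 1 Introduction and Related Work

Metric learning, ranking and re-identification use losses defined on pairs or larger tuples. To certify such predictors from their training data, Zhou, Lei and Kabán [18, Theorem 1] proved that for the 0–1 loss, with probability at least $1-\delta$, all posteriors $\mathbb Q$ satisfy

$$\mathrm{KL}_+\big(\mathfrak R_S(\mathbb Q)\,\|\,\mathfrak R(\mathbb Q)\big)\le\frac1{\lfloor n/m\rfloor}\Big(\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln\frac{\binom nm+1}{\delta}\Big).\tag{1}$$

The notation is given in Sect. 2, and the arguments of $\mathrm{KL}_+$ are in the order used in their proof.

Known techniques shrink the logarithm in (1) and remove the floor. Neither change affects the limiting certificate when $\mathrm{KL}(\mathbb Q\|\mathbb P)$ is proportional to $n$, the regime of interest for neural networks. To improve that limit, one must change the divergence on the left.

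This paper makes three contributions:

- We prove a finite-sample bound with a larger divergence, for all tuple sizes and all losses in $[0,1]$ (Theorem 1).
- Its main ingredient is a sharp strengthening of the data-processing inequality for $m$ i.i.d. observations (Lemma 1).
- We prove a lower bound for all certificates that use the same inputs as (1). It matches Theorem 1 up to risk $p_m$ and limits the possible gain above $p_m$ (Theorem 2).

Section 2 defines the new divergence, Sect. 3 states the results, and Sect. 4 compares them with earlier bounds. All proofs are in Appendix A.

### 1.1 Related Work

PAC-Bayes bounds for U-statistics [8,15,18] rely on Hoeffding's independent blocks [6] or on fractional covers. Combining blocks with Maurer's moment bound [10] replaces $\binom nm+1$ in (1) by $2\sqrt{\lfloor n/m\rfloor}$. The floor was removed from the underlying exponential inequalities in [17], and recently for finite populations in [2]. All these refinements keep the exponent $\mathrm{KL}_+/m$ per example. Variance-sensitive inequalities [11,13] can be better on particular problems, but they need more information than the empirical risk.

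Our proof uses the largest possible variance of the first projection of a bounded kernel (Lemma 5). This is a weighted form of the problem of maximizing the sum of squared degrees in a hypergraph. Ahlswede and Katona [1] solved that problem for graphs, and Lebedev [7] has recently treated every rank. Li and Prokhorov [9] state an equivalent bound for i.i.d. sums and handle two-point laws by log-convexity. We do not claim Lemma 5 as new. We prove it so that our results do not depend on [7,9].

We also borrow several techniques. Lemma 1 combines a Herbst-type differential comparison with Bennett's quadratic majorization [4]. Lemma 2 uses conditioning to reduce correlation, as in [5,14]. Lemma 4 uses monotone transport in the spirit of [3]. The passage from tail bounds to posteriors follows [12].

## 2 Preliminaries

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$, with $n\ge m\ge2$. A *kernel* is a symmetric measurable function $f:\mathcal Z^m\to[0,1]$, and $\mu^mf$ is its mean under the product law $\mu^m$. The loss $\ell(h_{\mathbf w},\cdot)$ is jointly measurable and is a kernel for each $\mathbf w$. An asymmetric loss can first be averaged over the orderings of its arguments.

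The risk $R(h_{\mathbf w})$ is the mean loss under $\mathcal D^m$. The empirical risk $R_S(h_{\mathbf w})$ is the average loss over all $\binom nm$ tuples in $S$. Their averages over $\mathbf w\sim\mathbb Q$ are $\mathfrak R(\mathbb Q)$ and $\mathfrak R_S(\mathbb Q)$. The prior $\mathbb P$ is independent of $S$.

We write $\mathrm{kl}(q\|p)$ for the binary KL divergence. We set $\mathrm{KL}_+(q\|p)=\mathrm{kl}(q\|p)$ if $q<p$, and $0$ otherwise.

### 2.1 A Divergence for Tuples

Suppose a tuple is misclassified exactly when it contains a bad point. Then tuple risk $p$ corresponds to a fraction $\tilde p=1-(1-p)^{1/m}$ of bad points. Define

$$d(q,p)=\mathrm{KL}_+(\tilde q\,\|\,\tilde p),\qquad V(p)=\tilde p(1-\tilde p)^{2m-1},\qquad p_m=1-\Big(1-\frac1{2m}\Big)^m.$$

The function $V$ has its unique maximum $v_m$ at $p_m$. As $m$ grows, $p_m$ decreases from $7/16$ to $1-e^{-1/2}>0.393$.

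Our divergence is

$$\Psi(q,p)=\begin{cases}d(q,p),&p\le p_m,\\ G\big(p-p_m+\chi(q)\big),&p\ge p_m.\end{cases}$$

The second line is a convex continuation of the first, built as follows (subscripts $p,q$ denote partial derivatives).

- Put $\varrho(q)=-d_q(q,p_m)/d_p(q,p_m)$ for $0<q<p_m$, and $\varrho(q)=1$ for $q\ge p_m$. Set $\chi(q)=\int_q^{p_m}\varrho$.
- Put $G=0$ on $(-\infty,0]$ and $G(\chi(q))=d(q,p_m)$ for $0\le q\le p_m$. Beyond $\chi(0)$, continue $G$ linearly with slope $1/(m(1-p_m))$.

## 3 Main Results

Theorem 1 rests on two lemmas. The first concerns product laws.

**Lemma 1.** *For every kernel $f$ and all laws $\mu,\nu$ on $\mathcal Z$,*
$$\mathrm{KL}(\nu\|\mu)\ge\Psi(\nu^mf,\mu^mf).$$

The second extends this to exchangeable laws, at a small cost in sample size. Put

$$N=\Big[n-(m-1)\Big(1+12\ln\big(1+\tfrac n{6m}\big)\Big)\Big]_+,\qquad \Psi_n(q,p)=\max\Big\{N\Psi(q,p),\ \frac nm\mathrm{KL}_+(q\|p)\Big\}.$$

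**Lemma 2.** *Let $\pi$ be an exchangeable law on $\mathcal Z^n$ with bounded density with respect to $\mu^n$. For every kernel $f$,*
$$\mathrm{KL}(\pi\|\mu^n)\ge\Psi_n\big(\mathbb E_\pi f(z_1,\dots,z_m),\ \mu^mf\big).$$

**Theorem 1.** *Let $\delta\in(0,1)$ and $K=\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln(2/\delta)$. With probability at least $1-\delta$,*
$$\forall\mathbb Q,\qquad \Psi_n\big(\mathfrak R_S(\mathbb Q),\mathfrak R(\mathbb Q)\big)\le K+2\ln(2+K).\tag{2}$$

*Remark 1.* Nothing is assumed about the risks of individual hypotheses. The second entry of $\Psi_n$ alone implies (1) whenever $2(2+K)^2\le\binom nm+1$. The first entry gives the leading-order gain.

### 3.1 Computing the Certificate

Assume $N>0$, and let $f^{kl}(y,\varepsilon)=\sup\{x:\mathrm{KL}_+(y\|x)\le\varepsilon\}$. Compute

$$x=f^{kl}\Big(1-(1-\mathfrak R_S(\mathbb Q))^{1/m},\ \frac{K+2\ln(2+K)}N\Big).$$

If $x<1/(2m)$, then (2) gives

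$$\mathfrak R(\mathbb Q)\le1-(1-x)^m.\tag{3}$$

Otherwise one inverts (2) in its second argument. By monotonicity, a Monte Carlo upper bound may replace $\mathfrak R_S(\mathbb Q)$.

### 3.2 Optimality of the Certificate

Fix $m$ and $\delta$. A *valid certificate* is a sequence of functions $B_n$, nondecreasing in both arguments, with the following property. For every 0–1 problem and prior, with probability at least $1-\delta$, all $\mathbb Q$ satisfy $\mathfrak R(\mathbb Q)\le B_n(\mathfrak R_S(\mathbb Q),\mathrm{KL}(\mathbb Q\|\mathbb P))$.

**Theorem 2.** *Let $q\in(0,1)$ and $\varepsilon>0$, and let $p^*>q$ solve $d(q,p^*)=\varepsilon$.*

*(a) Every valid certificate has $\liminf_nB_n(q,n\varepsilon)\ge p^*$.*

*(b) The certificate of Theorem 1 has*
$$\limsup_nB_n(q,n\varepsilon)\le p^*+\frac{(p^*-p_m)_+^2}{2(1-p^*)}.$$

*(c) For every $p\in(p_m,1-p_m]$, Theorem 1 becomes false if $\Psi$ is replaced by $d$ for posteriors of risk $p$.*

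*Remark 2.* The two bounds coincide when $p^*\le p_m$. They differ by less than $0.012$ when $p^*\le1/2$, and by less than $0.004$ if also $m=2$.

## 4 Comparison with Earlier Bounds

Apply data processing to the maximum of $m$ Bernoulli variables. This gives $d(q,p)>\mathrm{kl}(q\|p)/m$ for $0<q<p<1$, with strict inequality because the maximum is not a sufficient statistic. Thus (3) improves the limit of (1), and of its refinements in Sect. 1.1, at every positive empirical risk.

As $q\uparrow p$, the ratio $m\Psi/\mathrm{KL}_+$ tends to $p(1-p)/(mV(\min\{p,p_m\}))$. This is the asymptotic factor saved in sample size. At $p=1/2$ it is $32/27$ for pairs and tends to $e/2$ for large tuples.

For a finite example, take $m=2$, $n=10^5$, $\delta=0.025$ and empirical risk $0.3$. The table gives the largest KL divergence, rounded, at which each bound certifies risk $0.4$.

| Bound | Largest $\mathrm{KL}(\mathbb Q\Vert\mathbb P)$ |
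|---|---|
| (1) | 1054 |
| (1) with Maurer's term | 1070 |
| Theorem 1 | 1168 |

For small samples or small $K$, lower-order terms can favour Maurer's version. Using each bound with $\delta/2$ allows the better one to be reported.

## 5 Conclusions

For every tuple size, the asymptotically optimal certificate below $p_m$ is the pointwise one, applied to the rate $1-(1-r)^{1/m}$ with essentially all $n$ examples. Above $p_m$ the formula fails, because a posterior can mix two kinds of extremal hypotheses. There we bound the distance to the optimum, but we do not determine the optimum exactly.

## A Proofs

We begin with three auxiliary lemmas. Taylor's formula gives

$$k(\kappa,x):=\mathrm{kl}((1-\kappa)x\|x)=\kappa^2x\int_0^1\frac{(1-t)\,dt}{(1-t\kappa)(1-x+t\kappa x)}.\tag{4}$$

So $k$ is strictly increasing in $\kappa\in(0,1]$ and in $x$. Also, $k/\kappa^2$ is increasing in $\kappa$ when $x\le1/2$.

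**Lemma 3.** *The function $\Psi$ is continuous and convex on $[0,1]^2$, nonincreasing in $q$, nondecreasing in $p$, and positive exactly when $q<p$. Moreover:*

*(i) For $q<p$, put $\bar p=\min\{p,p_m\}$, $x=1-(1-\bar p)^{1/m}$ and $\kappa=m(1-\bar p)\Psi_p$. Then $0<\kappa\le1$ and $\Psi\ge k(\kappa,x)$, with equality if $\kappa<1$.*

*(ii) For all $q,q',p$, we have $\sqrt{\Psi(q,p)}-\sqrt{\Psi(q',p)}\le\sqrt{3\,\mathrm{kl}(q\|q')/m}$.*

*Proof.* For $0<q<p\le p_m$, write $y=\tilde q$, $x=\tilde p$, $\Delta=x-y$ and $\Lambda=\ln\frac{x(1-y)}{y(1-x)}$. Then

$$d_p=\frac{1-y/x}{m(1-p)},\qquad d_q=-\frac{\Lambda}{m(1-y)^{m-1}}.$$

The singularity of $\varrho$ at $0$ is logarithmic, so $\chi(0)$ is finite. Also $G'(\chi(q))=d_p(q,p_m)$, so $G$ is convex, nondecreasing and $C^1$. These formulas give (i), continuity, monotonicity and positivity. They also show that $\Psi$ is $C^1$ in the open square.

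*Convexity of $d$.* After a positive diagonal rescaling, the Hessian of $d$ is

$$\begin{pmatrix}\dfrac{1-(m-1)y\Lambda}{y(1-y)}&-1\\ -1&y(1-y)+\Delta(mx-y)\end{pmatrix}.$$

Its lower-right entry is positive. Its determinant is nonnegative when
$$\Delta(mx-y)\big(1-(m-1)y\Lambda\big)\ge(m-1)y^2(1-y)\Lambda.$$
Since $\Lambda\le\Delta/(y(1-y))$, it suffices that $m\Delta\ge(m-1)\Delta(mx-y)/(1-y)$. This holds because $mx\le1$.

*Convexity of the continuation.* Take $x=1/(2m)$. Differentiating $\ln\varrho$ in $y$ shows that $\varrho$ is nonincreasing provided $y\Lambda\le\Delta/(1-x+m\Delta)$. Using $\Lambda\le\sinh\Lambda$, and then $1-y\le1-x+m\Delta$, we get

$$y\Lambda\le\frac\Delta{1-x}\Big(1-\frac{m\Delta}{1-y}\Big)\le\frac\Delta{1-x+m\Delta}.$$

Also $\varrho(q)\to1$ as $q\uparrow p_m$. Hence $\chi$ is convex, and so is $G(p-p_m+\chi(q))$. The convex pieces of $\Psi$ join in a $C^1$ manner, so $\Psi$ is convex.

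*Proof of (ii).* We claim that
$$\Psi_q^2\le\frac{3\Psi}{mq(1-q)}.\tag{5}$$
Let $q<p\le p_m$. Taylor expansion in the logit of $x$ gives $d\ge y(1-y)\Lambda^2/2$, so $d_q^2\le2d/(m^2V(q))$. By convexity in $i$ and the bound $(1-y)^{m-1}\ge1/2$,
$$\frac{q(1-q)}{mV(q)}=\frac1m\sum_{i=0}^{m-1}(1-y)^{-i}\le\frac32.$$
This proves (5) for $p\le p_m$.

Now let $p>p_m$. By (4), $G'^2/G$ is nonincreasing on $(0,\infty)$. For $q<p_m$, this reduces (5) to the case $p=p_m$. For $p_m\le q<p$, it bounds $\Psi_q^2/\Psi$ by the limit of $G'^2/G$ at $0$, which is $2/(m^2v_m)$. Then (5) follows from $mv_m\ge1/(2e)>1/6$.

For $q<q'$, integrating (5) bounds the left side of (ii) by $\sqrt{3/m}\,\vartheta$, where $\vartheta=\arcsin\sqrt{q'}-\arcsin\sqrt q$. Jensen's inequality gives $\mathrm{kl}(q\|q')\ge-2\ln\cos\vartheta\ge\vartheta^2$. The case $q\ge q'$ follows from monotonicity. ∎

**Lemma 4.** *Let $F:[0,1]^J\to[0,1]$ be a polynomial. Suppose each $\partial_jF$ is a nonempty sum of terms $c\prod_i\theta_i^{a_i}(1-\theta_i)^{b_i}$ whose coefficients share a sign $\epsilon_j$. Fix $\theta^\circ\in(0,1)^J$ and positive weights $\rho_j$ with sum $1$. Draw $j$ with probability $\rho_j$, and then draw a term of $\partial_jF$ in proportion to its absolute value at $\theta^\circ$. Set*
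$$w_i(t)=\Big(\frac t{\theta_i^\circ}\Big)^{\mathbb Ea_i/\rho_i}\Big(\frac{1-t}{1-\theta_i^\circ}\Big)^{\mathbb Eb_i/\rho_i},\qquad I_i=\int_0^1w_i.$$
*Then $\prod_j\big(|\partial_jF(\theta^\circ)|I_j/\rho_j\big)^{\rho_j}\le1$.*

*Proof.* Jensen's inequality over the terms gives
$$\prod_j|\partial_jF(\theta)|^{\rho_j}\ge\prod_j\big(|\partial_jF(\theta^\circ)|\,w_j(\theta_j)\big)^{\rho_j}.$$
Let $\theta_j(\xi)$ cross $(0,1)$ in unit time according to $\theta_j'=\epsilon_jI_j/w_j(\theta_j)$. Then $dF/d\xi=\sum_j|\partial_jF|I_j/w_j$. By weighted AM–GM and the display, this is at least the product in the statement. Integrate over $\xi\in(0,1)$. ∎

**Lemma 5.** *Let $p=\mu^mf$ and $g(z)=\mathbb E_{\mu^m}[f\mid z_1=z]$. Then $\operatorname{Var}_\mu g\le V(\min\{p,p_m\})$.*

*Proof.* By approximation with step functions, assume $\mathcal Z$ is finite. We first show that $\operatorname{Var}g\le v_m$.

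For $m=2$, the Ahlswede–Katona theorem in its kernel form [1,16] states that $\mathbb Eg^2\le\max\{p^{3/2},(1-p)^{3/2}+2p-1\}$. Hence $\operatorname{Var}g\le\max_u(u^{3/2}-u^2)=27/256=v_2$. In Steps 1–5, let $m\ge3$.

*Step 1: an extremal pair.* Choose $(\mu,f)$ maximizing $\sigma^2=\operatorname{Var}g$, and discard points of mass zero. We may assume $\sigma>0$. Put $X=(g-p)/\sigma$ and $X_i=X(z_i)$.

Replacing $f$ by $\mathbf 1\{\sum_iX_i>0\}$ cannot decrease $\mathbb E[f\sum_iX_i]=m\sigma$. By maximality and Cauchy–Schwarz, the new kernel again has centred projection $\sigma X$. We may therefore take $f$ to be this indicator.

The derivative of $\sigma^2$ along $\mu(1+\eta w)$, where $\mathbb Ew=0$, is
$$\sigma\,\mathbb E\big[w(z_2)\big(\sigma X_2^2+2(m-1)\mathbb E[fX_1\mid z_2]\big)\big].$$
It vanishes for every such $w$, so the inner bracket equals its mean $(2m-1)\sigma$. We now identify points with their $X$-values and obtain

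$$\frac{m-1}\sigma\,\mathbb E[fX_1\mid X_2=z]=\frac{2m-1-z^2}2.\tag{6}$$

*Step 2: components.* The laws on the support of $\mu$ with mean $0$ and variance $1$ form a polytope, whose vertices have two or three atoms. Write $\mu=\sum_\omega\pi_\omega\mu_\omega$ as a mixture of vertices with positive weights. Write a three-atom component as

$$\mu_\omega=x\delta_y+(1-x)\mu',\qquad\mu'=x'\delta_{y'}+(1-x')\delta_{y''},$$

where $y$ is its largest or smallest atom. Its variance splits as $r+s=1$, with
$$r=\frac{xy^2}{1-x},\qquad s=(1-x)x'(1-x')(y'-y'')^2.$$
We can choose $y$ so that
$$y^2\ge\tfrac12+s.\tag{7}$$
To see this, let the atoms be $-A'<c<A$, where by symmetry $A\ge A'$. If $A^2\ge3/2$, take $y=A$. Otherwise take the extreme atom farther from $c$. Then
$$s\le\mu_\omega(c)(A-c)(c+A')=AA'-1\le A|y|-1\le y^2-\tfrac12,$$
where the last step uses $A^2\le2$.

A two-atom component has only the parameter $x$, and $r=1$.

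*Step 3: transport.* Keep the atoms and the $\pi_\omega$ fixed, and let all the parameters $x,x'$ vary. Call the resulting law $\lambda$ and put $F=\lambda^mf$. Each $\partial_jF$ is $m$ times the integral of $f$ against $\partial_j\lambda\otimes\lambda^{m-1}$, where

$$\partial_x\lambda=\pi_\omega\big[x'(\delta_y-\delta_{y'})+(1-x')(\delta_y-\delta_{y''})\big],\qquad\partial_{x'}\lambda=\pi_\omega(1-x)(\delta_{y'}-\delta_{y''}).$$

Expand the other $m-1$ factors over labelled atoms $(\omega,z)$. Since $f$ is monotone and $y$ is extreme, the terms of each derivative share a sign. We apply Lemma 4 at the original parameters, with weights $\pi_\omega r$ for $x$ and $\pi_\omega s$ for $x'$. At that point,
$$\partial_xF=\frac{m\sigma\pi_\omega y}{1-x},\qquad\partial_{x'}F=m\sigma\pi_\omega(1-x)(y'-y'').$$
The identity $z\mu_\omega(dz)=xy(\delta_y-\mu')+(1-x)x'(1-x')(y'-y'')(\delta_{y'}-\delta_{y''})$ therefore gives
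$$\sum_j\rho_j\frac{\partial_j\lambda}{\partial_jF}=\frac{z\,\mu(dz)}{m\sigma}.$$
By (6), in the random term of Lemma 4, the expected number of the other $m-1$ factors equal to $(\omega,z)$ is $\pi_\omega\mu_\omega(z)(2m-1-z^2)/2$. These numbers are nonnegative, and their sum over $z$ is $\pi_\omega(m-1)$.

Put $\alpha=x(2m-1-y^2)/2\in[0,m-1]$ and $t=m-\alpha$. Counting the differentiated factor as well, the mean exponents of $x$ and $1-x$ are $\pi_\omega\alpha$ and $\pi_\omega(t-r)$. Those of $x'$ and $1-x'$ sum to $\pi_\omega(t-s)$.

With $\mathrm B$ the beta function, define
$$\mathcal J(a,b;x)=\frac{\mathrm B(a+\frac12,b+\frac12)}{x^a(1-x)^b}.$$
Lemma 4 now reads $m^2\sigma^2\prod_\omega C_\omega^{\pi_\omega}\le1$, where

$$C_\omega=\Big(\frac{\mathcal J(a,b;x)^2}r\Big)^r\Big(\frac{(1-x)\mathcal J(a',b';x')^2}s\Big)^s.$$

Here $a=\alpha/r+\frac12$, $b=t/r-\frac12$ and $a'+b'=t/s$, and all four numbers are at least $\frac12$. The second factor is absent for two atoms. Put $W(M)=\frac12(1-\frac1{2M})^{2M-1}$, so that $W(m)=mv_m$. It remains to prove that $C_\omega\ge1/(mW(m))$.

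*Step 4: scalar estimates.* Let $\gamma(a)=a\ln a-a-\ln\Gamma(a+\frac12)$. Gauss's integral for the digamma function gives

$$-a^2\gamma'(a)=\int_0^\infty ue^{-u}\zeta(u/a)\,du,\qquad\zeta(u)=\frac1{u^2}-\frac1{2u\sinh(u/2)}=\sum_{j\ge1}\frac{2(-1)^{j+1}}{u^2+4\pi^2j^2}.$$

Pairing consecutive terms shows that $\zeta$ is positive and decreases from $1/24$. Thus $-\gamma'$ is the Laplace transform of a positive function, so $\gamma$ is convex. Also $-a^2\gamma'(a)$ is increasing, and at $a=\frac12$ it equals $(\ln2-0.5772\ldots)/4>1/36$. Hence

$$\frac1{36a^2}\le-\gamma'(a)\le\frac1{24a^2}\qquad(a\ge\tfrac12).\tag{8}$$

For fixed $a+b=M$, the minimum of $\mathcal J$ over $x$ is a constant times $e^{-\gamma(a)-\gamma(b)}$. By convexity it is smallest at $a=\frac12$. This gives
$$\mathcal J(a,b;x)^2\ge\frac1{MW(M)},\tag{9}$$
which settles the two-atom components.

*Step 5: three atoms.* Apply (9) to $\mathcal J(a',b';x')$, and substitute $x=(2\alpha+r)/(2m-1+r)$. We get $-\ln C_\omega\le\Phi(\alpha)$, where

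$$\begin{aligned}\Phi(\alpha)={}&r\ln r+(2\alpha+r)\ln(2\alpha+r)+(2t-1)\ln(2t-1)-(2m-s)\ln(2m-s)\\&-2r\ln\mathrm B(\alpha/r+1,t/r)+s\ln\big(tW(t/s)\big).\end{aligned}$$

Hold $r$ fixed. Direct substitution gives $\Phi(0)=\ln(mW(m))$. With $b_0=m/r-\frac12$,

$$\Phi(\alpha)-\Phi(0)=2r\big[\gamma(a)-\gamma(\tfrac12)\big]+2r\big[\gamma(b)-\gamma(b_0)\big]+H(2t)-H(2m),$$

where $H(u)=(u-1)\ln(u-1)-(u-r)\ln(u-r)+(u-s)\ln(u-s)-(u-2s)\ln u$.

By (8), the first term is at most $-\alpha/(9a)$ and the second is at most $\alpha/(12bb_0)$. Since $1-r^j+s^j\le js$ for $j\ge2$,
$$-H'(u)=\sum_{j\ge2}\frac{1-r^j+s^j}{ju^j}\le\frac s{u(u-1)}.$$
Hence $H(2t)-H(2m)\le s\alpha/(m(2t-1))$. Using $a=(2t-1)/(2y^2)$, we obtain

$$\Phi(\alpha)-\Phi(0)\le\frac\alpha{2t-1}\Big(-\frac{2y^2}9+\frac r{3(2m-1)}+\frac sm\Big)\le0.$$

The last step holds because $m\ge3$ and (7) gives $2y^2/9\ge r/9+s/3$. Thus $\operatorname{Var}g\le v_m$.

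*Step 6: the case $p\le p_m$.* Attach to each point an independent Bernoulli variable $b_i$ with mean $\beta=((1-p_m)/(1-p))^{1/m}$. The kernel $(1-f)\prod_ib_i$ has mean $1-p_m$. The bound already proved gives
$$\beta^{2m-1}\big((1-p)^2+\operatorname{Var}g\big)\le(1-p_m)^2+v_m=(1-p_m)^{2-1/m}.$$
This rearranges to $\operatorname{Var}g\le V(p)$. ∎

*Proof (Lemma 1).* Approximate $f$ by kernels that are constant on the cells of a finite product partition. Then mix both laws with a small multiple of the uniform law on the cells. Neither step increases KL, and $\Psi$ is continuous. So we may assume that $\mathcal Z$ is finite and $\nu$ has full support.

Suppose the lemma fails. Then there are $q>\nu^mf$ and $\theta\in(0,1)$ for which
$$\mathcal A=\{\mu:\ \mu^mf\ge q,\ \ \mathrm{KL}(\nu\|\mu)\le\theta\Psi(q,\mu^mf)\}$$
is nonempty. This set is compact, lies in the open simplex, and excludes $\nu$. Let $\mu$ minimize $\mathrm{KL}(\nu\|\mu)$ on $\mathcal A$. The minimum is positive, so $p=\mu^mf>q$. Put $L=d\nu/d\mu$ and $Y=g-p$, with $g$ as in Lemma 5.

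Moving $\mu$ towards $\nu$ lowers the divergence, so it must leave $\mathcal A$. Hence $\mathrm{KL}(\nu\|\mu)=\theta\Psi(q,p)$, and differentiating in that direction gives
$$\mathbb E_\mu(1-L)^2\le\theta m\Psi_p\,\mathbb E_\mu[(1-L)Y].\tag{10}$$
In particular, $Y\not\equiv0$.

The law $\mu$ also minimizes the divergence subject to $\mu^mf=p$. By Lagrange multipliers, $1-L=cY$ for some $c$. Then (10) gives $0<c\le\theta m\Psi_p$.

Take $\bar p,x,\kappa$ from Lemma 3(i), and put $Z=m\Psi_pY=\kappa Y/(1-\bar p)$. Since $Y\le1-p$, Lemma 5 yields
$$\mathbb EZ=0,\qquad Z\le\kappa\le1,\qquad\mathbb EZ^2\le\frac{\kappa^2x}{1-x}.$$

Let $\varphi(z)=(1-z)\ln(1-z)+z$ and $z_0=-\kappa x/(1-x)$. Consider the quadratic that is tangent to $\varphi$ at $z_0$ and equal to it at $\kappa$. It majorizes $\varphi$ on $(-\infty,\kappa]$ because $\varphi'''>0$. Its leading coefficient is positive because $\varphi''>0$. Therefore
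$$\mathbb E\varphi(Z)\le x\varphi(\kappa)+(1-x)\varphi(z_0)=k(\kappa,x)\le\Psi(q,p).$$

Finally, $cY=\tau Z$ with $0<\tau\le\theta<1$. Strict convexity and $\varphi(0)=0$ give
$$\mathrm{KL}(\nu\|\mu)=\mathbb E\varphi(\tau Z)<\tau\,\mathbb E\varphi(Z)\le\theta\Psi(q,p),$$
which is a contradiction. ∎

*Proof (Lemma 2).* Write $q=\mathbb E_\pi f$ and $p=\mu^mf$. Given $z_1,\dots,z_j$, let $\nu_j$ be the conditional law of $z_{j+1}$, and let $\pi_{j,l}$ be that of the next $l$ points. Put $D_{j+1}=\mathbb E\,\mathrm{KL}(\nu_j\|\mu)$.

Every one-point marginal of $\pi_{j,l}$ is $\nu_j$. So the chain rule gives $\mathrm{KL}(\pi\|\mu^n)=\sum_{j=1}^nD_j$ and
$$\mathbb E\,\mathrm{KL}(\pi_{j,l}\|\nu_j^l)=\sum_{i=1}^l(D_{j+i}-D_{j+1}).\tag{11}$$
Taking $l=2$ shows that $D_j$ is nondecreasing. By data processing,
$$\sum_{j\le n}D_j\ge\frac nm\sum_{j\le m}D_j\ge\frac nm\mathrm{kl}(q\|p).$$
This proves the bound with the second entry of $\Psi_n$.

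For the first entry, assume $\Psi_0=\Psi(q,p)>0$. For $j+m\le n$, put $q_j=\mathbb E\,\nu_j^mf$. Lemma 1 and convexity give $D_{j+1}\ge\Psi(q_j,p)$. Since $\mathbb E\,\pi_{j,m}f=q$, data processing in (11) gives
$$\mathrm{kl}(q\|q_j)\le(m-1)(D_{j+m}-D_{j+1}).$$
By Lemma 3(ii),
$$\sqrt{\Psi_0}-\sqrt{D_{j+1}}\le\sqrt{3(D_{j+m}-D_{j+1})}.\tag{12}$$

Define $u_i=(1-D_{1+i(m-1)}/\Psi_0)_+$ for $0\le i\le I=\lfloor(n-1)/(m-1)\rfloor$. This sequence is nonincreasing and $u_0\le1$. If $u_{i+1}>0$, then (12) gives
$$u_i/2\le1-\sqrt{1-u_i}\le\sqrt{3(u_i-u_{i+1})},$$
so $1/u_{i+1}\ge1/u_i+1/12$. Hence $u_i\le12/(12+i)$, and

$$\sum_{j=1}^nD_j\ge\Psi_0\Big(n-(m-1)\sum_{i=0}^Iu_i\Big)\ge\Psi_0\Big(n-(m-1)\big(1+12\ln(1+I/12)\big)\Big).$$

The lemma follows because $I\le2n/m$ and KL is nonnegative. ∎

*Proof (Theorem 1).* Put $T_{\mathbf w}=\Psi_n(R_S(h_{\mathbf w}),R(h_{\mathbf w}))$. Suppose the event $E=\{T_{\mathbf w}\ge t\}$ has positive probability. The law of $S$ given $E$ is exchangeable, and its divergence from $\mathcal D^n$ is $-\ln\Pr(E)$.

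The set $\{q:\Psi_n(q,R(h_{\mathbf w}))\ge t\}$ is an interval, so it contains $\mathbb E[R_S(h_{\mathbf w})\mid E]$. Lemma 2 therefore gives $\Pr(T_{\mathbf w}\ge t)\le e^{-t}$.

The function $\phi(t)=t-2\ln(1+t/2)$ is increasing and convex on $[0,\infty)$. By the tail bound,
$$\mathbb E_Se^{\phi(T_{\mathbf w})}\le\int_0^\infty(1+t/2)^{-2}\,dt=2.$$
By Fubini's theorem and Markov's inequality, $\mathbb E_{\mathbb P}e^{\phi(T_{\mathbf w})}\le2/\delta$ with probability at least $1-\delta$. On this event, convexity and the Donsker–Varadhan inequality give, for all $\mathbb Q$,
$$\phi\big(\Psi_n(\mathfrak R_S(\mathbb Q),\mathfrak R(\mathbb Q))\big)\le\mathbb E_{\mathbb Q}\phi(T_{\mathbf w})\le K.$$
Since $\ln(2+K)\le1+K/2$, we have $\phi(K+2\ln(2+K))\ge K$. This proves (2). ∎

*Proof (Theorem 2).* **(a)** Take $q<p<p^*$, and then $0<q'<q$ with $d(q',p)<\varepsilon$. Let each example consist of $M$ independent Bernoulli$(\tilde p)$ bits. Hypothesis $w\in\{1,\dots,M\}$ has loss $\max_{i\le m}z_i(w)$, and hence risk $p$. The prior is uniform. Put
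$$j=\lfloor n\tilde q'\rfloor,\qquad M=\big\lceil n(n+1)e^{n\,\mathrm{kl}(j/n\|\tilde p)}\big\rceil.$$

A given bit equals $1$ in exactly $j$ examples with probability at least $e^{-n\,\mathrm{kl}(j/n\|\tilde p)}/(n+1)$. So some bit does this with probability at least $1-e^{-n}$. The point mass on that hypothesis has
$$\mathfrak R_S=1-\binom{n-j}m\Big/\binom nm\to q',\qquad\frac{\mathrm{KL}}n=\frac{\ln M}n\to d(q',p).$$
Validity and monotonicity force $B_n(q,n\varepsilon)\ge p$ for large $n$. Now let $p\uparrow p^*$.

**(b)** We have $N/n\to1$, and $\Psi(q,\cdot)$ is strictly increasing beyond $q$. This settles the case $p^*\le p_m$. For $p_m\le p<1$, put
$$P(p)=p_m+(1-p_m)\ln\frac{1-p_m}{1-p}.$$
The bounds $1-1/u\le\ln u\le(u-1/u)/2$ for $u\ge1$ give
$$p\le P(p)\le p+\frac{(p-p_m)^2}{2(1-p)}.$$
It thus suffices to show that $\Psi(q,P(p)+\eta)>d(q,p)$ for all $\eta>0$ and $\max\{q,p_m\}\le p<1$. Here the formula for $\Psi$ is also used for second arguments above $1$.

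The inequality holds at the left endpoint. Suppose it first fails at $p$. The derivatives of its two sides there are $\kappa'/(m(1-p))$ and $\kappa/(m(1-p))$, where $\kappa'$ is given by Lemma 3(i) and $\kappa=1-\tilde q/\tilde p<1$. A first crossing requires $\kappa'\le\kappa$. But then (4) gives
$$\Psi(q,P(p)+\eta)=k\big(\kappa',\tfrac1{2m}\big)<k(\kappa,\tilde p)=d(q,p),$$
which contradicts equality at the crossing.

**(c)** Take two independent families of hypotheses. The first is built as in (a), with risk $p_m$ and limiting empirical risk $p_m-\eta$. The second uses the loss $\min_iz_i(w)$, with bit probability $1-\frac1{2m}$ and limiting empirical bit frequency $(1-p_m-\eta)^{1/m}$. It has risk $1-p_m$ and limiting empirical risk $1-p_m-\eta$. By Taylor expansion, both families have
$$\lim_n\frac{\ln M}n=(1+o(1))\frac{\eta^2}{2m^2v_m}\qquad(\eta\to0).\tag{13}$$

Choose $\tau$ with $\tau p_m+(1-\tau)(1-p_m)=p$. Give the families prior masses $\tau$ and $1-\tau$, and give the two selected hypotheses the same posterior masses. With probability tending to one, this yields a posterior with risk $p$, empirical risk tending to $p-\eta$, and $\lim_n\mathrm{KL}/n$ of the form (13).

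On the other hand, $d(p-\eta,p)=(1+o(1))\eta^2/(2m^2V(p))$, and $V(p)<v_m$. So for small $\eta$ and large $n$, (2) fails with $d$ in place of $\Psi$. ∎

## References

1. Ahlswede, R., Katona, G.O.H.: Graphs with maximal number of adjacent pairs of edges. Acta Math. Acad. Sci. Hungar. **32**, 97–120 (1978)
2. Ai, J., Chen, Y., Kuželka, O., Wang, Y.: Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551 (2026)
3. Barthe, F.: On a reverse form of the Brascamp–Lieb inequality. Invent. Math. **134**, 335–361 (1998)
4. Bennett, G.: Probability inequalities for the sum of independent random variables. J. Am. Stat. Assoc. **57**, 33–45 (1962)
5. Berta, M., Gavalakis, L., Kontoyiannis, I.: A third information-theoretic approach to finite de Finetti theorems. In: ISIT (2024)
6. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
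7. Lebedev, N.: Maximizing the sum of squared degrees in every fixed rank. arXiv:2612.24469 (2026)
8. Lever, G., Laviolette, F., Shawe-Taylor, J.: Tighter PAC-Bayes bounds through distribution-dependent priors. Theor. Comput. Sci. **473**, 4–28 (2013)
9. Li, Z., Prokhorov, A.: Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400 (2024)
10. Maurer, A.: A note on the PAC Bayesian theorem. arXiv:cs/0411099 (2004)
11. Maurer, A., Pontil, M.: Empirical bounds for functions with weak interactions. In: COLT (2018)
12. McAllester, D.: Simplified PAC-Bayesian margin bounds. In: COLT (2003)
13. Minsker, S.: U-statistics of growing order and sub-Gaussian mean estimators with sharp constants. Math. Stat. Learn. **7**, 1–39 (2024)
14. Raghavendra, P., Tan, N.: Approximating CSPs with global cardinality constraints using SDP hierarchies. In: SODA (2012)
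15. Ralaivola, L., Szafranski, M., Stempfel, G.: Chromatic PAC-Bayes bounds for non-IID data. J. Mach. Learn. Res. **11**, 1927–1956 (2010)
16. Reiher, C., Wagner, S.: Maximum star densities. arXiv:1708.01822 (2017)
17. Wang, Y., Guo, Z.-C., Ramon, J.: Learning from networked examples. Proc. Mach. Learn. Res. **76**, 641–666 (2017)
18. Zhou, S., Lei, Y., Kabán, A.: Self-certified tuple-wise deep learning. In: ECML PKDD 2024, LNAI 14942, pp. 303–320 (2024)
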